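\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Random Shifts Bound the Exact Combinatorial Dimension: Support Vector Machines, Indefinite Kernels and Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support vector machine (SVM) with a large margin can have all $n$ training points as support vectors. We show that adding a small random linear term to the dual makes the exact solution sparse, and that this effect does not depend on convexity. For the SVM the exact solution has $O(\log n)$ support vectors and almost the optimal margin, and the bound is tight. Our main theorem covers indefinite kernels and all games with bounded payoffs and a fixed number of players. Give each variable an independent exponential or Gumbel bonus of scale $\sigma$, and put $K=\sigma^{-2}\log(1/\sigma)$. With high probability \emph{every} stationary point or Nash equilibrium has support $O(K)$, whatever the number of variables. Their expected number is $e^{O(K)}$, and this exponent is sharp. As a result, after bonuses of size at most a constant $\epsilon$, all exact equilibria of an $n\times n$ game can be listed in time $n^{O(\log n\log\log n)}$. This nearly matches the conditional lower bound for finding one approximate equilibrium.
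\end{abstract}

\section{Introduction}

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be a training set with $\|x_i\|\le1$ and $y_i=\pm1$. Let $B_1,B_2$ index the positive and negative points, and put
\[
P=\Big\{z\in\R^n_{\ge0}:\sum_{i\in B_1}z_i=\sum_{i\in B_2}z_i=1\Big\},\qquad w(z)=\sum_i z_iy_ix_i .
\]
Training a hard margin SVM amounts to minimizing $\frac12\|w(z)\|^2$ over $P$, that is, to finding the distance between two convex hulls~\cite{BB}. The optimal margin $l^*$ is half this distance. The support vectors are the points with $z_i>0$. The smallest support of a minimizer is the \emph{combinatorial dimension} $\Delta$. It governs the size of the subproblems in sampling algorithms~\cite{Clarkson,BDW}.

Jethava, Suresh, Bhattacharyya and Hariharan~\cite{JSBH} argued from random projections that, at a small cost in margin, one may work with $\Delta=O(\log n)$ in any dimension. No such bound holds for the exact SVM. If $x_i=y_il\,e_0+e_i/2$ with $e_0,\dots,e_n$ orthonormal, the margin is at least $l$ and $\Delta=n$.

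We ask whether a small random change, made without looking at the data, can make the bound hold exactly. Draw independent shifts $\eta_1,\dots,\eta_n$ and consider

\medskip\noindent\textbf{Shifted-SVM:}
\[
\min_{z\in P}\ Q(z)=\tfrac12\|w(z)\|^2-\eta\cdot z .
\]
In the primal, point $i$ must clear the margin by an extra amount $\eta_i$.

Our first contribution is that exponential shifts give $\Delta=O(\log n/(\gamma l^{*2}))$ and margin at least $l^*(1-\gamma)$. No data-independent shifts of the same magnitude do better (Corollary~\ref{cor:svm} and Theorem~\ref{thm:logn}).

The main contribution (Theorem~\ref{thm:main}) is that convexity is not needed. With an indefinite kernel the problem is NP-hard and can have exponentially many stationary points. These are a special case of the equilibria of a game in which action $i$ earns a bonus $\eta_i$. For shifts of scale $\sigma$, we prove that all equilibria simultaneously have support $O(\sigma^{-2}\log(1/\sigma))$, with no dependence on $n$. The worst-case expected number of equilibria is
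\[
\exp\big(\Theta(\sigma^{-2}\log(1/\sigma))\big)
\]
(Theorems~\ref{thm:main} and~\ref{thm:sharp}). For two players they can all be listed in $O(n\log n)$ time multiplied by a factor of this form (Theorem~\ref{thm:list}). Thus exact Nash equilibrium has quasi-polynomial smoothed complexity under arbitrarily small constant noise on the actions. Under constant noise on the payoff entries it is known to stay PPAD-hard~\cite{BBHR}.

Section~\ref{sec:past} collects tools and earlier results. Sections~\ref{sec:class} and~\ref{sec:reg} treat classification and regression. Section~\ref{sec:games} proves the main theorem and does not depend on them. Section~\ref{sec:concl} concludes. Logarithms are natural, and running times count real arithmetic operations and kernel or payoff evaluations.

\section{Past Work}\label{sec:past}

\subsection{Random perturbations}

Exponential perturbations are a familiar tool in online learning~\cite{KV} and graph decomposition~\cite{MPX}. Bach et al.~\cite{BBHK} use them to obtain polynomial bounds for the simplex method. We need one property of such noise.

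\begin{definition}
A random vector $\eta$ is \emph{$\sigma$-spread} if its coordinates are independent and have densities $f_i$ with $f_i(x+h)\ge e^{-h/\sigma}f_i(x)$ for all $x$ and all $h\ge0$.
\end{definition}

Exponential, Laplace, logistic and Gumbel variables of scale $\sigma$ qualify, as do all their translates.

\begin{lemma}\label{lem:noise}
Let $\eta$ be $\sigma$-spread and $G_i(x)=\Pr(\eta_i>x)$. Then $G_i>0$, and for all real $x,h$:
\begin{enumerate}
\item[(a)] $f_i(x)\le G_i(x)/\sigma$;
\item[(b)] $G_i(x+h)\le e^{|h|/\sigma}G_i(x)$;
\item[(c)] $\E\big[\mathbf 1\{\eta_i\le x\}\,(3/2)^{\exp(-2(x-\eta_i)/\sigma)}\big]\le e^{-G_i(x)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating the defining inequality over $h$ gives (a). Integrating it over $x$ gives positivity and (b), since $G_i$ is nonincreasing. For (c), use $(3/2)^v\le1+v/2$ on $[0,1]$ and
\[
\int_0^\infty f_i(x-h)e^{-2h/\sigma}dh\le\sigma f_i(x)\le G_i(x).
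\]
The expectation is therefore at most $1-G_i(x)+G_i(x)/2$.
\end{proof}

We also use the area formula. If $\Omega\subseteq\R^k$ is open, $\Theta:\Omega\to\R^k$ is $C^1$ and $g\ge0$ is measurable, then
\begin{equation}\label{eq:area}
\int_{\R^k}\sum_{v\in\Theta^{-1}(\eta)}g(v)\,d\eta=\int_\Omega g\,|\det D\Theta| .
\end{equation}
Counting equilibria by this formula (the Kac--Rice method) is standard for random games~\cite{MB}.

\subsection{Large scale classification}

Balc\'azar, Dai and Watanabe~\cite{BDW} adapted Clarkson's sampling method~\cite{Clarkson} to SVMs, with bounds that depend on the dimension. Coresets~\cite{HRZ,GJ} give \emph{approximate} solutions supported on $O(1/(\gamma l^{*2}))$ points. In high dimension the exact solution can use every point, even for random data~\cite{HMX}. Haasdonk~\cite{Haasdonk} extends the convex hull formulation to indefinite kernels.

\subsection{Sparse equilibria}

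Sampling from a mixed strategy gives $\epsilon$-approximate equilibria with support $O(\epsilon^{-2}\log n)$~\cite{Althofer,LMM}, so one can be found in time $n^{O(\epsilon^{-2}\log n)}$. Rubinstein~\cite{Rubinstein} showed that, for some constant $\epsilon$, time $n^{\log^{1-o(1)}n}$ is needed under the exponential time hypothesis for PPAD.

Exact equilibria are harder. Finding one is PPAD-hard, as is finding an inverse-polynomial approximation~\cite{CDT}. Boodaghians et al.~\cite{BBHR} showed that the exact problem stays hard, under randomized reductions, when each payoff entry receives independent noise of small constant size. Fully random games usually have some sparse equilibrium~\cite{BVV}, but their expected number of equilibria is exponential in $n$~\cite{MB}. Attias et al.~\cite{ADDYZ} study a smoothed model that includes random action costs of bounded density. This is the model closest to ours. Section~\ref{sec:list} explains why bounded density alone is not enough for our results.

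\section{Classification}\label{sec:class}

This section uses only inner products between the data, so it applies to every positive semidefinite kernel with diagonal at most $1$. To cover outliers as well, let $P_\nu=\{z\in P:z_i\le1/\nu\text{ for all }i\}$, where $\nu\ge1$ and each class has at least $\nu$ points. This polytope describes the reduced convex hulls~\cite{BB}, and $P_1=P$.

\subsection{Linearly separable data}

\begin{theorem}\label{thm:convex}
Let $\eta$ be $\sigma$-spread. Almost surely $Q$ has a unique minimizer on $P_\nu$. If $r$ is the dimension of the smallest face containing it, then
\[
\E(1+t)^r\le e^{4t/\sigma}\qquad\text{for all }t\ge0 .
\]
Moreover $\Delta=r+2$ if $\nu=1$, and $\Delta\le r+2+2\nu$ in general.
\end{theorem}

\begin{proof}
Let $M$ be the Gram matrix of the vectors $y_ix_i$. For a face $\Phi$ with direction space $V_\Phi$, let $H_\Phi$ be the compression of $M$ to $V_\Phi$. A minimizer in the relative interior of $\Phi$ satisfies $\eta-Mz\perp V_\Phi$. If $H_\Phi$ is singular, this confines $\eta$ to a null set. Otherwise it determines $z$ as an affine function of $\eta$, whose linear part is $H_\Phi^{-1}$ on $V_\Phi$ and zero on $V_\Phi^\perp$. So almost surely the convex set of minimizers is finite, and is a single point $z(\eta)$.

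Let $\Psi(\eta)=\eta+2t\,z(\eta)$. Optimality gives $(z(\eta)-z(\eta'))\cdot(\eta-\eta')\ge0$, so $\Psi$ is injective. On the set of $\eta$ belonging to $\Phi$ it is affine, with determinant $\det(I+2tH_\Phi^{-1})$. Since $z\ge0$ and $\|z\|_1=2$, the joint density $f$ satisfies $f(\Psi(\eta))\ge e^{-4t/\sigma}f(\eta)$. Changing variables on each piece,
\[
1\ \ge\ \int f(\Psi(\eta))\det D\Psi(\eta)\,d\eta\ \ge\ e^{-4t/\sigma}\,\E\det(I+2tH_\Phi^{-1}).
\]
Call $i$ free if $0<z_i<1/\nu$. The space $V_\Phi$ consists of the vectors on the free indices with zero sum in each class. A class with $k\ge2$ free points, of mean $\bar x$, contributes $k-1$ to $r$. It contributes $\sum\|x_i-\bar x\|^2\le k\le2(k-1)$ to the trace of $H_\Phi$. Hence the trace is at most $2r$. By convexity of $h\mapsto\log(1+2t/h)$, the determinant is at least $(1+t)^r$.

The description of $V_\Phi$ also gives the statements about $\Delta$, as at most $2\nu$ coordinates equal $1/\nu$.
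\end{proof}

\begin{corollary}\label{cor:svm}
Let $l^*\ge l>0$ and $0<\gamma,\delta<1$. Let the $\eta_i$ be exponential with mean $\sigma=2\gamma l^2/\log(n/\delta)$. With probability at least $1-2\delta$, all shifts lie in $[0,2\gamma l^2]$, and the exact solution $z$ of Shifted-SVM satisfies:
\begin{enumerate}
\item some hyperplane normal to $w(z)$ has margin at least $l^*(1-\gamma)$ on $D$;
\item $\Delta\le2+\dfrac{4\log(n/\delta)}{\gamma l^2}+\log\dfrac1\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound on the shifts is a union bound. When it holds, optimality gives $w(z)\cdot w(z')\ge\|w(z)\|^2-4\gamma l^2$ for all $z'\in P$. Divide by $2\|w(z)\|$ and use $\|w(z)\|\ge2l^*$ to obtain the first claim. The second is Markov's inequality with $t=e-1$.
\end{proof}

The factor $\log n$, absent for coresets, is necessary here.

\begin{theorem}\label{thm:logn}
Let $0<l\le1/4$, $0<\gamma\le1$ and $k=\lfloor\log n/(32\gamma l^2)\rfloor$, and suppose $1/l\le k+1\le\sqrt n$. For every distribution of $\eta$ on $[0,2\gamma l^2]^n$ there is a data set with margin at least $l$ on which Shifted-SVM has $\Delta>k$ with probability at least $1/2$.
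\end{theorem}

\begin{proof}
For $I\subseteq\{1,\dots,n-1\}$, list the shifts in $I$ as $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$. Put $Y_I=\sum_{i\le k}(\eta_{(i)}-\eta_{(k+1)})$. Let $g(j)$ be the expectation of $\sum_{i\le k}\eta_{(i)}$ for a uniformly random $I$ of size $j$. Deleting a random element of $I$ shows that $g(j)-g(j-1)=\E Y_I/j$ for $j>k$. Now
\[
g(n-1)-g(k)\le2k\gamma l^2,\qquad \sum_{j=k+1}^{n-1}\frac1j\ge\frac{\log n}2 .
\]
So some fixed $I$ with $|I|>k$ has $\E Y_I\le1/8$. Then $Y_I<1/4$ with probability at least $1/2$.

Take one negative point $x_n=-le_0$. Take positive points $x_i=le_0+e_i/2$ for $i\in I$, and $x_i=e_0$ for the other $i<n$. The problem restricted to $I\cup\{n\}$ has the solution $z_i=4(\eta_i-v)_+$ on $I$, with $v$ chosen to make the sum $1$. More than $k$ of these coordinates are positive when $Y_I<1/4$.

Since $|I|\ge1/l$, some $i\in I$ has $z_i\le l$, and so $\eta_i-w\cdot x_i\ge-2l^2-l/4$. For positive points outside $I$ the same quantity is at most $2l^2-2l$, which is smaller. Hence $z$ is the unique solution of the full problem.
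\end{proof}

\subsection{Almost separable data}

Suppose that deleting $\kappa\ge1$ points leaves margin $l$, attained by a unit normal $v$ and an offset $v_0$. Take $\nu=\lceil2\kappa/l\rceil$. Both classes survive the deletion, so $|v_0|\le1-l$. For $z\in P_\nu$,
\[
v\cdot w(z)=\sum_iz_iy_i(v\cdot x_i+v_0)\ge2l-2\kappa/\nu\ge l .
\]
The reduced hulls therefore have margin at least $l/2$, and the proof of Corollary~\ref{cor:svm} applies to them with $l/2$ in place of $l$. Their margin is kept up to the factor $1-\gamma$, with
\[
\Delta=O\Big(\frac\kappa l+\frac{\log(n/\delta)}{\gamma l^2}\Big).
\]
For the almost separable data of~\cite{JSBH}, where $\kappa=O(\log n)$, this is again logarithmic in $n$.

\subsection{A Randomized Algorithm}

Return to $\nu=1$. The \emph{score} of $i$ at $z$ is $\eta_i-y_ix_i\cdot w(z)$. Its \emph{slack} is the amount by which it falls short of the best score in its class. A point $z$ is optimal exactly when its support has zero slack.

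\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw a $\sigma$-spread $\eta$ and run $\lceil1024/\sigma^2\rceil$ Frank--Wolfe steps on $Q$.
\item Let $W$ be the set of indices whose slack is now at most $\sigma/2$.
\item Call a solver on Shifted-SVM restricted to $W$.
\end{enumerate}

\begin{theorem}
For $\sigma\le1$, Algorithm 1 returns the exact minimizer of $Q$. It uses $O(n/\sigma^2)$ kernel evaluations and one solver call, and $\E|W|\le e(2+4/\sigma)$.
\end{theorem}

\begin{proof}
After $T$ Frank--Wolfe steps the error is at most $2C_Q/T$~\cite[Theorem 1]{Jaggi}, where $C_Q=\max\|w(z)-w(z')\|^2\le16$. The error is also at least $\frac12\|w(z)-w(z^*)\|^2$. So $w$ is accurate to $\sigma/4$, and each slack to $\sigma/2$. Thus $W$ contains the support of $z^*$, and each member of $W$ has slack at most $\sigma$ at $z^*$.

Fix $i$ and condition on the other shifts. We may assume that $i$ is not alone in its class. Solve the problem without $i$, and let $\theta$ be the value of $\eta_i$ at which $i$ would tie for the best score. The optimal $w$ is unique. Hence $i$ is a support vector if $\eta_i>\theta$, and has slack $\theta-\eta_i$ otherwise. By Lemma~\ref{lem:noise}(b), $G_i(\theta-\sigma)\le eG_i(\theta)$. Summing over $i$ gives $\E|W|\le e\,\E\Delta$. Letting $t\to0$ in Theorem~\ref{thm:convex} gives $\E\Delta\le2+4/\sigma$.
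\end{proof}

\section{Regression}\label{sec:reg}

For real targets $y_i$, shift the two walls of the tube separately.

\medskip\noindent\textbf{Shifted-SVR:}
\[
\min_{v,v_0,\epsilon}\ \tfrac\lambda2\|v\|^2+2\epsilon\qquad\text{s.t.}\quad \pm(y_i-v\cdot x_i-v_0)+\zeta_i^\pm\le\epsilon .
\]
Its dual is Shifted-SVM on a positive and a negative copy of each $x_i$, with $\lambda v=w(z)$ and shifts $\lambda(\pm y_i+\zeta_i^\pm)$. Take the $\zeta_i^\pm$ exponential with mean $\sigma=\gamma/\log(2n/\delta)$. The dual shifts are then $\lambda\sigma$-spread, so Theorem~\ref{thm:convex} gives
\[
\E\Delta\le2+\frac{4\log(2n/\delta)}{\lambda\gamma}.
\]
The solution is feasible for the unshifted problem. With probability at least $1-\delta$ all $\zeta_i^\pm\le\gamma$, and then its value is within $2\gamma$ of the unshifted optimum.

\section{Indefinite Kernels and Games}\label{sec:games}

Partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_m$. Now let $P$ be the set of $z\ge0$ that sum to $1$ on each block. A \emph{profile} $a=(a_1,\dots,a_m)$ is drawn from $z$ by choosing each $a_b\in B_b$ independently according to $z$. Given arbitrary functions $U_i$ from profiles to $[-1,1]$, define for $i\in B_b$
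\[
F_i(z)=\E_{a\sim z}U_i(a),\qquad s_i(z)=\max_{j\in B_b}\big(F_j(z)+\eta_j\big)-\big(F_i(z)+\eta_i\big).
\]
A \emph{solution} is a point $z\in P$ with $z_is_i(z)=0$ for all $i$. There are two main examples.
\begin{itemize}
\item \emph{Games.} Let $B_b$ be the actions of player $b$, and $U_i(a)$ the payoff for playing $i$ against the others' choices in $a$. The solutions are the exact Nash equilibria when action $i$ earns a bonus $\eta_i$.
\item \emph{Indefinite kernels.} Let $\Gamma$ be any symmetric matrix, scaled so that $|\Gamma_{ij}|\le1/2$, and put $U_i(a)=y_i(\Gamma_{ia_2}-\Gamma_{ia_1})$. The solutions are the stationary points of Shifted-SVM with kernel $\Gamma$. They include all local and global minima.
\end{itemize}

Throughout, $0<\sigma\le1/2$, and $C,C_0$ denote constants depending only on $m$. The value of $C$ may change between occurrences. Put
\[
K=\sigma^{-2}\log(1/\sigma),\qquad N(z)=\sum_ie^{-2s_i(z)/\sigma}.
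\]
At a solution, $N(z)$ is at least the size of the support. It also counts the indices that are nearly tied.

\subsection{All solutions are sparse}

\begin{theorem}\label{thm:main}
For every $n$, all functions $U_i$ and every $\sigma$-spread $\eta$,
\[
\E\sum_{z\ \mathrm{solution}}(3/2)^{N(z)}\le e^{CK}.
\]
Hence, with probability at least $1-\delta$, there are at most $e^{CK}/\delta$ solutions, and each has $|\mathrm{supp}\,z|\le N(z)\le C(K+\log(1/\delta))$.
\end{theorem}

Without convexity, the map $\Psi$ used for Theorem~\ref{thm:convex} need not be injective, so we count solutions directly. Hadamard's inequality will make each large support unlikely. The difficulty is to sum over supports without paying a factor $n$ for each index. We sample from the solution, as in~\cite{Althofer,LMM}, and use the indices seen so far to predict the next one, as in sequential coding.

Let $T=\lceil\sigma^{-2}\rceil$. For a sequence of profiles $\mathbf a=(a^1,\dots,a^T)$, put
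\[
F^0_i=0,\qquad F^t_i=\frac1t\sum_{h\le t}U_i(a^h).
\]
Let $t_i$ be the number of profiles before the first one containing $i$, with $t_i=T$ if there is none.

\begin{lemma}\label{lem:sample}
Let $z\in P$ have support $S$, and let $\omega\in P$. Write $d_j^t=|F_j^t-F_j(z)|$. For $i\in S\cap B_b$ define
\[
X_i=\log\sum_{j\in B_b}\omega_j\exp\big(2(d_i^{t_i}+d_j^{t_i})/\sigma\big)\ \ge0 .
\]
There is a sequence $\mathbf a$ with entries in $S$ for which $\sum_{i\in S}X_i\le9|S|+C_0K$.
\end{lemma}

\begin{proof}
Draw the profiles independently from $z$. If $t_i=0$, then $X_i\le4/\sigma$. Given $t_i=t\ge1$, the first $t$ profiles are independent, each conditioned to avoid $i$. This conditioning changes the law of a profile by $z_i$ in total variation, so it changes the mean of each $U_j$ by at most $2z_i$. Hoeffding's lemma gives, for every $j$,
\[
\E\big[e^{4d_j^t/\sigma}\mid t_i=t\big]\le2\exp\Big(\frac{8z_i}\sigma+\frac8{\sigma^2t}\Big).
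\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
\E[X_i\mid t_i=t]\le\log2+\frac{8z_i}\sigma+\frac8{\sigma^2t}.
\]
For $t<T$ we have $\sum_i\Pr(t_i=t)\le m$, since a profile has $m$ entries. Therefore
\[
\E\sum_{i\in S}X_i\le\frac{12m}\sigma+|S|\log2+\frac{8m}{\sigma^2}\sum_{t=1}^{T-1}\frac1t+\frac{8|S|}{\sigma^2T}\le9|S|+C_0K .
\]
Some sequence does no worse than the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one support.} Fix a set $S$ meeting every block. Call its first element $o_b$ in block $b$ the \emph{anchor}. Let $S'$ be the rest of $S$, and put $r_b=|S'\cap B_b|$ and $r=|S'|$. The points $z$ with support $S$ are parametrized by $(z_i)_{i\in S'}$, over a region of volume $\prod_b1/r_b!$.

For $u\in\R^m$ and $i\in B_b$, put $\theta_i=u_b-F_i(z)$. Then $z$ is a solution exactly when, for some $u$,
\[
\eta_i=\theta_i\quad(i\in S),\qquad\eta_j\le\theta_j\quad(j\notin S).
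\]
In that case $u$ is unique and $s_j=\theta_j-\eta_j$.

Let $J$ be the Jacobian determinant of $(z,u)\mapsto(\theta_i)_{i\in S}$. Subtract each anchor's row from the other rows of its block. This reduces $|J|$ to an $r\times r$ determinant with entries $\partial(F_i-F_{o_b})/\partial z_j$. Each entry is a difference of two conditional expectations of $U_i-U_{o_b}$, so it is at most $4$ in absolute value. Hadamard's inequality gives $|J|\le(4\sqrt r)^r$.

Let $E_S$ be the contribution of support $S$ to the expectation. By~\eqref{eq:area} and Lemma~\ref{lem:noise}(c),
\begin{equation}\label{eq:KR}
E_S\le(3/2)^{|S|}(4\sqrt r)^r\iint\prod_{i\in S}f_i(\theta_i)\prod_{j\notin S}e^{-G_j(\theta_j)/2}\,dz\,du .
\end{equation}
Put $\Lambda_b=\sum_{j\in B_b}G_j(\theta_j)$, and $\pi_i=G_i(\theta_i)/\Lambda_b$ for $i\in B_b$. The second product in~\eqref{eq:KR} is at most $e^{|S|/2}\prod_be^{-\Lambda_b/2}$. We spend half of each exponent on $S'$ and half on the anchor. By Lemma~\ref{lem:noise}(a) and the inequality $\Lambda^re^{-\Lambda/4}\le4^rr!$,
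\[
\prod_{i\in S'}f_i(\theta_i)\prod_be^{-\Lambda_b/4}\le(4/\sigma)^r\prod_br_b!\prod_{i\in S'}\pi_i .
\]
For $o\in B_b$, define
\[
\varphi_o(v)=f_o(v+1)\exp\Big(-\frac14\sum_{j\in B_b}G_j(v+1)\Big).
\]
Since $|\theta_j-u_b|\le1$, we have $f_{o_b}(\theta_{o_b})e^{-\Lambda_b/4}\le e^{2/\sigma}\varphi_{o_b}(u_b)$. Since $G_j'=-f_j$ almost everywhere, we also have
\begin{equation}\label{eq:phi}
\sum_{o\in B_b}\int\varphi_o\le4 .
\end{equation}
The factorials cancel the volume of the $z$ region, and we obtain
\begin{equation}\label{eq:one}
E_S\le e^{C(K+r)}\Big(\frac{\sqrt r}\sigma\Big)^r\int\prod_b\varphi_{o_b}(u_b)\ \sup_{\mathrm{supp}\,z=S}\ \prod_{i\in S'}\pi_i(z,u)\ du .
\end{equation}

\emph{Step 2: the sum over supports.} Fix $u$, the anchors and the numbers $r_b$. We claim that
\begin{equation}\label{eq:code}
\sum_{S'}\ \sup_{\mathrm{supp}\,z=S}\ \prod_{i\in S'}\pi_i(z,u)\le\frac{e^{C(K+r)}}{\prod_br_b!}.
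\end{equation}
Given $\mathbf a$, define $\pi^t\in P$ in the same way as $\pi$, with $F^t$ in place of $F(z)$. It depends only on $u$ and $a^1,\dots,a^t$. By Lemma~\ref{lem:noise}(b), for $i\in B_b$,
\[
\pi_i/\pi_i^t\le\sum_{j\in B_b}\pi_j\,e^{(d_i^t+d_j^t)/\sigma}.
\]
Apply Lemma~\ref{lem:sample} with $\omega=\pi$. The left side of~\eqref{eq:code} is then at most
\[
e^{C(K+r)}\sum_{(S',\mathbf a)}\ \prod_{i\in S'}\pi_i^{t_i},
\]
where $\mathbf a$ ranges over the sequences with entries in $S$.

Classify $\mathbf a$ by its \emph{pattern}. This records, for each entry, whether it is the anchor, a repeat of a specified earlier entry, or new. There are at most $(T+1)^{mT}$ patterns. Fix one with $v_b$ new entries in block $b$.

The members of $S'\cap B_b$ absent from $\mathbf a$ form a set of size $r_b-v_b$, and each carries the factor $\pi_i^T$. Summing over this set gives at most
\[
\frac1{(r_b-v_b)!}=\binom{r_b}{v_b}\frac{v_b!}{r_b!}\le\frac{2^{r_b}T^T}{r_b!}.
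\]
Next sum over the values of the new entries, from the last profile to the first. A new entry $i$ of $a^t$ carries the factor $\pi_i^{t-1}$, which is a probability on its block determined by the earlier profiles. Each of these sums is thus at most $1$. Since $T\log(T+1)\le CK$, this proves~\eqref{eq:code}.

\emph{Step 3: the sum over sizes.} Combine \eqref{eq:phi}, \eqref{eq:one} and \eqref{eq:code}, and use
\[
\sum_{r_1+\dots+r_m=r}\ \prod_b\frac1{r_b!}=\frac{m^r}{r!}\le\Big(\frac{em}r\Big)^r.
\]
Reading the term $r=0$ as $1$, we get
\[
\sum_SE_S\le e^{CK}\sum_{r\ge0}2^{-r}\Big(\frac C{\sigma^2r}\Big)^{r/2}\le2e^{CK}e^{C/\sigma^2},
\]
because $(A/r)^r\le e^A$. This is the stated bound. The rest follows from Markov's inequality.
\end{proof}

\subsection{Listing all solutions}\label{sec:list}

Trying every small support would cost $n^{O(K)}$. The prediction argument also removes $n$ from the base of this exponent. Let $N_0=\lceil C(K+\log(1/\delta))\rceil$ be the bound of Theorem~\ref{thm:main}. Given $a^1,\dots,a^t$, rank each block in decreasing order of $F_i^t+\eta_i$. The \emph{price at time $t$} of the index of rank $\rho$ is $\max\{0,\log(\rho/N_0)\}$.

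\medskip\noindent\textbf{Algorithm 2.} Enumerate all runs of the following steps with total price at most $R=9N_0+C_0K$.
\begin{enumerate}
\item For $t=1,\dots,T$ and each block $b$, choose $a_b^t\in B_b$. An index chosen before is free. A new one costs its price at time $t-1$.
\item Choose a set of further indices, paying their prices at time $T$.
\item Output the set of all chosen indices if it has at most $N_0$ elements.
\end{enumerate}

\begin{theorem}\label{thm:list}
Let $0<\delta<1$. Algorithm 2 runs in time $(e^K/\delta)^C\,n\log n$. With probability at least $1-\delta$, its output includes the support of every solution. If $F$ is affine, as for kernels and two-player games, all solutions are computed exactly within the same time bound.
\end{theorem}

\begin{proof}
Let $z$ be a solution with support $S$ and $N(z)\le N_0$. Apply Lemma~\ref{lem:sample} with $\omega_j$ proportional to $e^{-2s_j/\sigma}$ on each block. An index $i\in S\cap B_b$ has $s_i=0$, so its rank at time $t=t_i$ is at most
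\[
\sum_{j\in B_b}e^{2(F_j^t+\eta_j-F_i^t-\eta_i)/\sigma}\le\sum_{j\in B_b}e^{-2s_j/\sigma}e^{2(d_i^t+d_j^t)/\sigma}\le N_0e^{X_i}.
\]
The run that chooses $\mathbf a$ and then the rest of $S$ therefore costs at most $\sum_iX_i\le R$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$ this applies to every solution.

To count the runs, give each the weight $e^{-2\cdot\text{price}}\ge e^{-2R}$. Since $\sum_{\rho\ge1}\min\{1,N_0^2/\rho^2\}\le2N_0$, the total weight is at most
\[
(T+2N_0)^{mT}e^{2mN_0}\le T^{mT}e^{4mN_0}.
\]
So there are at most $e^{CN_0}$ runs, each generated in time $O(Tn\log n)$.

For affine $F$ and a listed set $S$, the equations $\eta_i=u_b-F_i(z)$ for $i\in S$ form a square linear system. If it is singular, it is almost surely inconsistent. Otherwise solve it, and check the signs of $z$ and the $n$ slacks.
\end{proof}

\begin{corollary}\label{cor:nash}
Consider a game with a fixed number of players, $n\ge2$ actions each, and payoffs in $[-1,1]$. Let $0<\epsilon\le1$ and $L=\log(3\epsilon^{-1}\log n)$. Give each action an independent exponential bonus of mean $\epsilon/(3\log n)$. With probability $1-O(1/n)$:
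\begin{enumerate}
\item every bonus lies in $[0,\epsilon]$;
\item every exact Nash equilibrium uses $O(\epsilon^{-2}L\log^2n)$ actions;
\item a list containing all equilibrium supports is found in time $n^{O(\epsilon^{-2}L\log n)}$. For two players, so are all the equilibria.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item is a union bound. The others are Theorems~\ref{thm:main} and~\ref{thm:list} with $\delta=1/n$.
\end{proof}

An equilibrium of the shifted game is an $\epsilon$-approximate equilibrium of the original. By~\cite{Rubinstein}, the running time is therefore optimal up to a factor $\log^{o(1)}n$ in the exponent, for small constant $\epsilon$, assuming the exponential time hypothesis for PPAD against randomized algorithms.

\paragraph{The shape of the noise matters.}
Suppose the bonuses are uniform on $[0,\epsilon]$. Take any game and replace each action by polynomially many copies. Only the copy with the largest bonus is ever played. With high probability all these largest bonuses are inverse-polynomially close to $\epsilon$. An exact equilibrium then gives an inverse-polynomial approximation for the original game, which is PPAD-hard to find~\cite{CDT}.

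\subsection{The number of solutions is sharp}

The logarithm in $K$ came from a harmonic sum and from counting patterns. It cannot be removed.

\begin{theorem}\label{thm:sharp}
There is $c>0$ such that, for all sufficiently small $\sigma$, some two-player game with a common payoff matrix $A\in[-1,1]^{n\times n}$ has at least $e^{cK}$ equilibria in expectation under Gumbel bonuses of scale $\sigma$.
\end{theorem}

Such a game is also an SVM whose kernel vanishes within the classes and equals $A$ across them.

\begin{proof}
Put $k=\lfloor1/(4e\sigma^2)\rfloor$, and $h(x,y)=\sqrt{ek}\,\sin(x\cdot y/\sqrt k)$ for $x,y\in\R^k$. In this proof, $x_i$ and $y_j$ are independent standard Gaussian vectors in $\R^k$. Let $W_{ij}$ be independent uniform signs, and set
\[
A_{ij}=\sigma h(x_i,y_j)+W_{ij}/2\in[-1,1].
\]
It suffices to bound from below the expected number $E_n$ of equilibria, averaged over $A$ as well.

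\emph{Step 1: an exact formula.} Consider equilibria $(p,q)$ with both supports equal to $\{1,\dots,k\}$. The Jacobian in the proof of Theorem~\ref{thm:main} has $|J|=\mathcal D^2$, where
\[
\mathcal D=\det(A_{ij}-A_{ik}-A_{kj}+A_{kk})_{i,j<k}.
\]
Put $\lambda_i=e^{(Aq)_i/\sigma}$ and $\lambda'_j=e^{(A^\top p)_j/\sigma}$. The Gumbel distribution function is $\exp(-e^{-x/\sigma})$. Apply~\eqref{eq:area} and substitute $\tau_b=e^{-u_b/\sigma}$, which turns the integrals over $u$ into gamma integrals. Given $A$, the expected number of these equilibria is
\[
\frac{(k-1)!^2\,\mathcal D^2}{\sigma^{2(k-1)}}\iint\frac{\prod_{i\le k}\lambda_i\lambda_i'}{(\sum_{i\le n}\lambda_i)^k(\sum_{j\le n}\lambda'_j)^k}\,dp\,dq .
\]
Define $Z(y,q)=\E_x\exp\sum_{j\le k}q_jh(x,y_j)$, with $x$ a fresh standard Gaussian vector. By the law of large numbers,
\[
\frac1n\sum_{i\le n}\lambda_i\ \longrightarrow\ Z(y,q)\prod_{j\le k}\cosh\frac{q_j}{2\sigma}\quad\text{almost surely,}
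\]
and likewise for $\lambda'$.

Restrict the integral to $\|p\|^2,\|q\|^2\le4/k$. A uniform point of the simplex has $\E\|q\|^2=2/(k+1)$, so each region has volume at least $1/(2(k-1)!)$. On it the product of hyperbolic cosines is $O(1)$. Summing over the $\binom nk^2$ pairs of supports and using Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}E_n\ge\frac{e^{-O(k)}}{\sigma^{2(k-1)}(k-1)!^2}\ \inf_{p,q}\ \E\,\frac{\mathcal D^2\exp\big(\sum_{i,j\le k}(p_i+q_j)A_{ij}/\sigma\big)}{Z(y,q)^kZ(x,p)^k}.
\end{equation}

\emph{Step 2: the signs.} Condition on the Gaussian vectors. The signs enter the exponential through $\exp\sum\beta_{ij}W_{ij}$, where $\beta_{ij}=(p_i+q_j)/(2\sigma)=O(1)$. This factor has mean at least $1$. After tilting by it, the $A_{ij}$ are still independent, with variances at least an absolute constant $c_1>0$.

Up to sign, $\mathcal D$ is the determinant of $(A_{ij})_{i,j\le k}$ bordered by ones, with a zero in the corner. It is thus multilinear of degree $k-1$ in the entries. The $(k-1)!$ permutation monomials of the leading $(k-1)\times(k-1)$ block have coefficients $\pm1$. Centering the entries preserves coefficients of top degree, and distinct centered monomials are orthogonal. So the tilted mean of $\mathcal D^2$ is at least $(k-1)!\,c_1^{k-1}$.

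Since $\sigma^{-2(k-1)}\ge(k-1)!$, inequality~\eqref{eq:fatou} gives $\liminf E_n\ge e^{-O(k)}\inf_{p,q}\E e^Y$, where
\[
Y=\sum_{i,j\le k}(p_i+q_j)h(x_i,y_j)-k\log Z(y,q)-k\log Z(x,p).
\]

\emph{Step 3: a hidden common mean.} Let $L=k^{1/4}$. Let $\mu$ be the law of the $2k$ vectors after one common $g\sim N(0,(L/k)I)$ is added to them all, and let $\mu_0$ be their original law. By Jensen's inequality,
\begin{equation}\label{eq:DV}
\log\E e^Y\ge\E_\mu Y-\mathrm{KL}(\mu\|\mu_0).
\end{equation}
Under $\mu$, each coordinate has covariance $I+(L/k)\mathbf 1\mathbf 1^\top$ across the $2k$ vectors. Hence
\[
\mathrm{KL}(\mu\|\mu_0)=kL-\tfrac k2\log(1+2L).
\]
Write $x_1\cdot y_1=\frac14(\|x_1+y_1\|^2-\|x_1-y_1\|^2)$, where the two terms are independent. Then
\begin{align*}
\E_\mu e^{\mathrm i\,x_1\cdot y_1/\sqrt k}&=\Big(1+\frac1k+\frac{2L}{k^2}-\frac{2\mathrm iL}{k^{3/2}}\Big)^{-k/2}\\
&=\exp\Big(-\frac12+\frac{\mathrm iL}{\sqrt k}+O(L/k)\Big).
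\end{align*}
Taking imaginary parts gives $\E_\mu h(x_i,y_j)=L+O(1)$. As $\sum_{i,j}(p_i+q_j)=2k$, the first term of $Y$ has mean $2kL+O(k)$.

It remains to bound $Z$. Fix $g$, and let $\chi$ be the squared length of the part of the fresh vector $x$ orthogonal to $g$. It is chi-squared with $k-1$ degrees of freedom and independent of $x\cdot g$. Put $V=e^{1-\chi/k}\le1+2(1-\chi/k)_+$. Then
\[
\E[h(x,y_j)\mid x,g]=\sqrt{ek}\,e^{-\|x\|^2/(2k)}\sin(x\cdot g/\sqrt k)\le\sqrt V\,|x\cdot g|.
\]
Apply Hoeffding's lemma to the $y_j$, at the cost of a factor $e^{ek\|q\|^2/2}\le e^{2e}$. With $\alpha=\|g\|^2/k$, we get
\begin{align*}
\E[Z(y,q)\mid g]&\le2e^{2e}\,\E_\chi e^{V\|g\|^2/2}\\
&\le2e^{2e}e^{\|g\|^2/2}\big(1+\E_\chi e^{\alpha(k-\chi)}\big)\le4e^{2e}e^{\|g\|^2/2+\alpha+k\alpha^2}.
\end{align*}
The last step uses $\E e^{-\alpha\chi}=(1+2\alpha)^{-(k-1)/2}\le e^{-(k-1)(\alpha-\alpha^2)}$. Now $\E\|g\|^2=L$ and $\E(\alpha+k\alpha^2)=O(1)$. Jensen's inequality gives $\E_\mu\log Z(y,q)\le L/2+O(1)$, and the same holds for $Z(x,p)$.

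In~\eqref{eq:DV} the terms of order $kL$ cancel, leaving
\[
\log\E e^Y\ge\tfrac k2\log(1+2L)-O(k)\ge\tfrac18k\log k-O(k).
\]
Since $k=\Theta(\sigma^{-2})$, we have $E_n\ge e^{cK}$ for small $\sigma$ and large $n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The logarithmic combinatorial dimension proposed in~\cite{JSBH} holds exactly once the margins are shifted at random, and the logarithm is then necessary. The same shifts make every stationary point of an indefinite SVM, and every Nash equilibrium of a bounded game, sparse. They also bound the number of such points independently of the size of the problem.

All statements of exactness concern the shifted problem, whose solutions are approximate for the original one. The exponent in the expected number of solutions is determined up to a constant factor. We have not determined the exact order of the largest support in the nonconvex case. It is also open whether some solution with support $O(\sigma^{-2})$ exists with high probability in every game.

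\begin{thebibliography}{99}
\bibitem{Althofer} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199, 1994.
\bibitem{ADDYZ} I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.
\bibitem{BBHK} E. Bach, A. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.
\bibitem{BDW} J. Balc\'azar, Y. Dai, O. Watanabe. A random sampling technique for training support vector machines. ALT 2001.
\bibitem{BVV} I. B\'ar\'any, S. Vempala, A. Vetta. Nash equilibria in random games. \emph{Random Structures Algorithms} 31, 2007.
\bibitem{BB} K. Bennett, E. Bredensteiner. Duality and geometry in SVM classifiers. ICML 2000.
\bibitem{BBHR} S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. FOCS 2020.
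\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM} 56, 2009.
\bibitem{Clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{GJ} B. G\"artner, M. Jaggi. Coresets for polytope distance. SoCG 2009.
\bibitem{Haasdonk} B. Haasdonk. Feature space interpretation of SVMs with indefinite kernels. \emph{IEEE Trans. PAMI} 27, 2005.
\bibitem{HRZ} S. Har-Peled, D. Roth, D. Zimak. Maximum margin coresets for active and noise tolerant learning. IJCAI 2007.
\bibitem{HMX} D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. AISTATS 2021.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. ICML 2013.
\bibitem{JSBH} V. Jethava, K. Suresh, C. Bhattacharyya, R. Hariharan. RandSVM: a randomized algorithm for training support vector machines on large datasets. arXiv preprint, 2009.
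\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
\bibitem{MB} A. McLennan, J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. \emph{Games Econom. Behav.} 51, 2005.
\bibitem{MPX} G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
\bibitem{Rubinstein} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.
\end{thebibliography}

\end{document}
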